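\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\Fb}{\bar F}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{The limits of trend and changepoint detection from the breaking of records under likelihood ratio ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tests based on records discard almost all the observations of a series. We determine what the remaining information can detect when the observations are independent and their densities belong to a family with monotone likelihood ratio. The parameter may vary in time in any way. For every series length $T$, and up to universal constants, the squared Hellinger distance between the law of the record indicators (upper, lower or both) and their law under stationarity is given by an explicit sum with one term for each doubling of time. This yields the order of the number of independent series needed by the best records test. When upper records never cease, it also yields a Kakutani-type dichotomy for a single infinite series. Tests that only count the upper records at each time can need almost the square of the optimal number of series. In contrast, one distribution-free test, based on the date of the standing record, is within a factor $O(\log^2T\log\log T)$ of the optimum against every monotone trend in such a family. For additive noise with log-concave density $f$ and survival function $\Fb$, the upper records reveal every unbounded nondecreasing trend if and only if $\Fb/f$ is integrable over the right tail. For normal noise, they reveal the trend $(\log\log t)^\beta$ exactly when $\beta\ge1/2$.
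\end{abstract}

\section{Introduction}

An upper record is an observation that exceeds all its predecessors, and a lower record is one that falls below all of them. In a sequence of independent and identically distributed (IID) continuous random variables (RVs), the times of the records have a law that does not depend on the common distribution (R\'enyi, 1962). For this reason records are widely used as evidence of nonstationarity, particularly in climatology (Benestad, 2004; Coumou et al., 2013). The classical theory is presented in Arnold et al.\ (1998) and Nevzorov (2001).

Trend tests based on the number of records go back to Foster and Stuart (1954). Weighted versions were developed by Diersen and Trenkler (1996) and Cebri\'an et al.\ (2022). Castillo-Mateo (2022) introduced cumulative sum (CUSUM) statistics of the record indicators for the changepoint problem. He derived the null limit of the unweighted statistics and examined power by simulation. He found that the best weights depend on the alternative and that a shift in the mean is hard to detect. In the temperature series of Madrid, he also found that the change appears in the records years after it appears in the ranks. Such findings raise a question that the study of particular statistics cannot settle. Are these limitations due to the tests, or to the records themselves?

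The obstacle is that record indicators are in general dependent under the alternative. The main exception is the $F^\alpha$ scheme (Yang, 1975; Nevzorov, 2001). There the indicators remain independent, so likelihood inference is available (Hoayek et al., 2017) and the theorem of Kakutani (1948) decides which alternatives can be detected. He and Borovkov (2019) extended limit theorems to sequences that are close to this scheme above a threshold. For drifts in location or scale, record rates and correlations have been studied by Ballerini and Resnick (1985), Krug (2007) and Wergen et al.\ (2011). Stuart (1957) studied the efficiency of one records test against normal regression. Feuerverger and Hall (1996) and Hofmann and Nagaraja (2003) considered inference when the record values are also observed. We are not aware of a description of the best power attainable from record times for a general class of alternatives outside the $F^\alpha$ scheme.

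This paper gives such a description for independent observations from any family with monotone likelihood ratio. The class includes location families with log-concave noise, one-parameter exponential families with density $\propto h(x)e^{\theta x}$, and the $F^\alpha$ scheme. The parameter sequence is arbitrary, so drifts, shifts and multiple changepoints are all covered. No smoothness, moment or domain of attraction condition is imposed. The main result is a nonasymptotic formula, exact up to universal constants, for the Hellinger distance between the law of the records and their null law. The proof reads the records backwards in time. It uses the likelihood ratio order to show that the unobserved record values can neither hide much information nor add much to it.

Section~\ref{sec:theory} states the formula, the resulting dichotomy and a nearly optimal test. Section~\ref{sec:models} applies them to location models, and Section~\ref{sec:conc} contains the discussion. The proofs are in the appendices.

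\section{Detection limits based on theory of records}\label{sec:theory}

Let $X_1,\ldots,X_T$, $T\ge2$, be independent RVs with densities $f_t$, distribution functions $F_t$ and survival functions $\Fb_t=1-F_t$. Let $I_t$ and $I_t^L$ be the upper and lower record indicators. Put $Z_t=\max\{X_1,\ldots,X_t\}$, with distribution function $G_t=F_1\cdots F_t$. Let $\tau_t$ be the position of this maximum, that is, the date of the upper record standing at time $t$. The position of the minimum is $\tau_t^L$. The sequences $(I_t)$ and $(\tau_t)$ determine each other.

The null hypothesis $\mathcal H_0$ is that the $X_t$ are IID. The following lemma is classical (R\'enyi, 1962).

\begin{lemma}
Under $\mathcal H_0$, the $I_t$ are independent with $P(I_t=1)=1/t$, and $\tau_t$ is uniform on $\{1,\ldots,t\}$.
\end{lemma}

The alternatives are those for which there are real numbers $\theta_t$ such that
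\begin{equation}\label{eq:mlr}
f_j(x)f_i(x')\ge f_i(x)f_j(x')\qquad\text{whenever } x'<x \text{ and } \theta_i\le\theta_j .
\end{equation}
The sequence $(\theta_t)$ need not be monotone. When it is, we speak of a \emph{monotone trend}.

For discrete laws, write $H^2(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}$. Let $H_U^2$, $H_L^2$ and $H_{UL}^2$ be this distance between the true law and the null law of, respectively, $(I_t)_{t\le T}$, $(I^L_t)_{t\le T}$ and $(I_t,I_t^L)_{t\le T}$. The letters $c,C$ denote positive universal constants, which may change from line to line, and $x\asymp y$ means $cy\le x\le Cy$.

\subsection{The information in the record indicators}

Let $K=\lceil\log_2T\rceil$ and $n_k=\lceil 2^{k-K}T\rceil$ for $k=0,\ldots,K$. Let $b_k$ be the smallest median of $Z_{n_k}$, and put $b_{K+1}=\infty$. Define
\[
\Lambda_{sk}=-\log F_s(b_k),\qquad a_{sk}=\Lambda_{sk}-\Lambda_{s,k+1}\quad(s\le n_k).
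\]
Thus $a_{sk}$ is, within a factor $2$, the probability that $X_s$ falls in the band $B_k=(b_k,b_{k+1}]$, where the record typically lies at time $n_k$. We measure the dispersion of $v\in[0,\infty)^n$ by
\begin{equation}\label{eq:V}
V(v)=\min_{z}\sum_{s=1}^n(\sqrt{v_s}-z)^2=\frac1n\sum_{i<j}(\sqrt{v_i}-\sqrt{v_j})^2,
\end{equation}
and we set
\[
D_k=V(a_{1k},\ldots,a_{n_kk}),\qquad R_k=V(\Lambda_{1k},\ldots,\Lambda_{n_kk}),\qquad D=\sum_{k=1}^KD_k .
\]
Let $D^L$ be the value of $D$ for the series $(-X_t)$. The main result is the following.

\begin{theorem}\label{th:main}
Let $X_1,\ldots,X_T$ be independent RVs satisfying \eqref{eq:mlr}. Then
\[
H_U^2\asymp\min\{1,D\},\qquad H_L^2\asymp\min\{1,D^L\},\qquad H_{UL}^2\asymp\min\{1,D+D^L\}.
\]
Moreover,
\begin{equation}\label{eq:R}
c\max_{1\le k\le K}R_k\le H_U^2\le C\sum_{k=1}^KR_k .
\end{equation}
\end{theorem}

The constants do not depend on $T$, on the family or on $(\theta_t)$. The information contained in $2^{T-1}$ pattern probabilities is therefore determined by the values of the marginal distribution functions at $K$ levels. The theorem also shows that the joint behavior of upper and lower records carries, up to a constant, no more information than the better of the two tails.

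To interpret the result, consider $M$ independent series satisfying \eqref{eq:mlr}, with values $D^{(1)},\ldots,D^{(M)}$. The quantity $1-H^2$ is multiplicative, so their upper records are at squared distance $\asymp\min\{1,\sum_mD^{(m)}\}$ from the null law. The largest difference between the power and the size of a test is the total variation distance, which lies between $H^2$ and $\sqrt2H$. Hence all tests based on upper records are nearly powerless when $\sum_mD^{(m)}$ is small, and the best one is nearly perfect when $\sum_m\min\{1,D^{(m)}\}$ is large. For identically distributed series, the smallest $M$ at which the two error probabilities can add up to at most $1/2$ is
\[
M^*\asymp\max\{1,1/D\}.
\]
With both types of records, $D$ is replaced by $D+D^L$.

\subsection{A single long series}

For an infinite series, take $n_k=2^k$ and let $b_k$ be the smallest median of $Z_{2^k}$ for every $k\ge1$. Let $P^U$ and $P_0^U$ be the true law and the null law of $(I_t)_{t\ge2}$. We call the alternative \emph{detectable} if these laws are mutually singular. This is equivalent to the existence of tests based on $I_2,\ldots,I_T$ whose two error probabilities tend to zero.

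\begin{theorem}\label{th:kak}
Let $X_1,X_2,\ldots$ be independent RVs satisfying \eqref{eq:mlr}, with infinitely many upper records almost surely. If $\sum_kD_k=\infty$, the alternative is detectable. If $\sum_kD_k<\infty$, then $P^U$ is absolutely continuous with respect to $P^U_0$.
\end{theorem}

In the second case, every sequence of tests based on upper records whose size tends to zero also has power tending to zero. The assumption on the number of records holds whenever $(\theta_t)$ is nondecreasing, since then $P(\tau_t\le n)\le n/t$.

\subsection{Tests for several series}

Let $I_{tm}$ be the upper record indicators of the $m$-th of $M$ independent series. The Foster--Stuart count of upper records, its weighted versions and the $N$-type CUSUM statistics of Castillo-Mateo (2022) depend on the data only through the totals $S_t=\sum_mI_{tm}$. This reduction can be very costly.

\begin{proposition}\label{prop:count}
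Let $X_1$ be uniform on $(0,T/(T-1))$ and let $X_2,\ldots,X_T$ be uniform on $(0,1)$, all independent. This is a monotone trend satisfying \eqref{eq:mlr}, and $H_U^2\asymp1/T$. With $M$ independent copies of the series, the power of any test based on $S_2,\ldots,S_T$ exceeds its size by at most
\[
T^{-1}\sqrt{(T+M)(1+\log T)/2}.
\]
\end{proposition}

Here $M^*\asymp T$, while no statistic computed from the totals has nontrivial power if $M=o(T^2/\log T)$. What the totals lose is how long each record lasts. This suggests a test based on the dates of the standing records.

For $k=1,\ldots,K$, let $E$ range over the sets formed by the first $2^l$ or the last $2^l$ elements of $\{1,\ldots,n_k\}$, where $1\le2^l\le n_k$. Let $N_{kE}$ be the number of series with $\tau_{n_k}\in E$, and define $N^L_{kE}$ likewise from $\tau^L_{n_k}$. Under $\mathcal H_0$ these counts are binomial with parameters $M$ and $|E|/n_k$. In the spirit of Berk and Jones (1979), we take the largest binomial discrepancy,
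\[
\mathcal A_T=\max_{k,E}\ \max_{N\in\{N_{kE},N^L_{kE}\}}\left|\sqrt N-\sqrt{M|E|/n_k}\right| .
\]

\begin{theorem}\label{th:test}
Let $\alpha,\beta\in(0,1)$, and reject when $\mathcal A_T^2>\log(16K^2/\alpha)$. If the $M$ series are independent and each is IID and continuous, the size is at most $\alpha$. If they are independent copies of a series of independent RVs that satisfies \eqref{eq:mlr} with a monotone trend, the power is at least $1-\beta$ whenever
\[
MH_{UL}^2\ge CK^2\log\frac{2K}{\alpha\beta}.
\]
\end{theorem}

The test uses no knowledge of the family, the changepoint, or the shape and direction of the trend. At fixed error levels it needs at most $O(\log^2T\log\log T)$ times as many series as the likelihood ratio test that uses all upper and lower record indicators and knows the alternative. Records are invariant under increasing transformations, so each series may also be observed on its own scale.

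\section{Application to drift and shift models}\label{sec:models}

In this section $X_t=\mu_t+\epsilon_t$, where the $\epsilon_t$ are IID with log-concave density $f$ and distribution function $F$. Then \eqref{eq:mlr} holds with $\theta_t=\mu_t$.

\subsection{Analysis of power and delay}

We first consider Scenarios A and C of Castillo-Mateo (2022).

\begin{proposition}\label{prop:gauss}
Let $\epsilon_t\sim N(0,1)$, $1\le t_0<T$ and $d=T-t_0$. The following estimates hold for each of $H_U^2$, $H_L^2$ and $H_{UL}^2$.
\begin{enumerate}
\item[(A)] If $\mu_t=\theta\max\{t-t_0,0\}$ and $\theta^2d^2\log T\le1$, then $H^2\asymp\theta^2d^3(\log T)/T$.
\item[(C)] If $\mu_t=\theta\one_{\{t>t_0\}}$ and $\theta^2\log(1+t_0)\le1$, then $H^2\asymp\theta^2\log(1+t_0)\,d/T$.
\end{enumerate}
\end{proposition}

With complete data, the relevant quantity is $\sum_t(\mu_t-\bar\mu)^2$, where $\bar\mu$ is the average of the $\mu_t$. It is of order $\theta^2d^3$ in (A) and equals $\theta^2t_0d/T$ in (C). We make two observations, both within the range covered by the proposition.
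\begin{enumerate}
\item With $M$ series, a drift becomes visible in the complete data after a delay of order $(M\theta^2)^{-1/3}$. As long as $d\le t_0$, the best records test needs a delay that is longer by a factor of order $\{t_0/\log(1+t_0)\}^{1/3}$. The lag grows with the length of the stationary past, and no choice of weights removes it.
\item For a shift, the records keep a fraction of order $\log(1+t_0)/t_0$ of the information. The information they hold at any later time is at most a constant multiple of what they hold at time $2t_0$. Low power against small shifts is thus a property of the records.
\end{enumerate}

\subsection{Analysis of slow trends}

We now ask whether an unbounded trend can remain hidden forever from the records of one series. For $k\ge1$, define $x_k$ by $\Fb(x_k)=2^{-k}$, and put
\[
\delta_k=x_{k+1}-x_k,\qquad g_k=\mu_{2^{k+1}}-\mu_{2^k}.
\]

\begin{proposition}\label{prop:slow}
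Let $f$ be log-concave and let $(\mu_t)$ be nondecreasing.
\begin{enumerate}
\item[(a)] The trend is detectable if $\sum_k(g_k/\delta_k)^2=\infty$. It is not detectable if $\sum_k(g_k/\delta_{2k+2})^2<\infty$.
\item[(b)] All unbounded nondecreasing trends are detectable if and only if
\[
\int_{\{x>x_1:\,F(x)<1\}}\frac{\Fb(x)}{f(x)}\,dx<\infty .
\]
\item[(c)] For normal noise, the trend is detectable if and only if $\sum_kk\,g_k^2=\infty$. In particular, if $\mu_t=(\log\log t)^\beta$ for large $t$, with $\beta>0$, it is detectable if and only if $\beta\ge1/2$.
\end{enumerate}
\end{proposition}

The integral is finite for bounded noise and for densities proportional to $\exp(-|x|^\gamma)$ with $\gamma>2$. It is infinite for logistic and Laplace noise, and it diverges logarithmically for normal noise.

\section{Discussion, conclusions and future work}\label{sec:conc}

For independent observations under likelihood ratio ordering, the power available from record times is governed by the sums $D$ and $D^L$. This gives a benchmark for any records test, and it separates two kinds of limitation. The delay in detecting a small drift and the weak response to a small shift come from the records. The loss in Proposition~\ref{prop:count} comes from counting them, and against monotone trends it is avoided, up to logarithmic factors, by using their dates.

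The results have limits. The constants have not been optimized, and we have made no simulation study of $\mathcal A_T$, whose threshold is conservative. Condition \eqref{eq:mlr} excludes the normal scale drift and the tail mixture (Scenarios B and D) of Castillo-Mateo (2022). It cannot simply be replaced by stochastic ordering. For $T=2$, two ordered distributions that differ only below $b_1$ give $D=0$, although $P(I_2=1)$ may differ from $1/2$.

Three questions remain open. (1)~Is there a similar formula under the weaker hazard rate order? (2)~What is the smallest logarithmic factor possible in Theorem~\ref{th:test}? (3)~What is the distance between the record laws of two different alternatives? The last would give the precision with which records can locate a changepoint.

\appendix

\section{Appendix: Auxiliary results}\label{app:aux}

\subsection{A chain rule}

The first lemma is a form of the Hellinger process inequalities of Kabanov et al.\ (1986); see also Jayram (2009). We include the short proof.

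\begin{lemma}\label{lem:chain}
Let $P,Q$ be laws of $(\xi_1,\ldots,\xi_n)$ given by successive transition kernels. Suppose that at each step the two kernels are equal or are supported on a finite set. Let $h_i$ be their squared Hellinger distance at step $i$, a function of $\xi_1,\ldots,\xi_{i-1}$. Then
\[
\tfrac1{10}E_P\min\Big\{1,\sum_ih_i\Big\}\le H^2(P,Q)\le10\,E_P\sum_ih_i .
\]
\end{lemma}

\begin{proof}
Work under $P$. Let $Y_i^2$ be the product of the first $i$ likelihood ratios of $Q$ to $P$, with $Y_0=1$. Then $Y_i^2$ is a supermartingale, $E(Y_i\mid\text{past})=Y_{i-1}(1-h_i)$ and $H^2=1-EY_n$. For a stopping time $\sigma\le n$,
\[
e(\sigma):=1-EY_\sigma=E\sum_{i\le\sigma}Y_{i-1}h_i\le H^2,\qquad E(Y_\sigma-1)^2\le2e(\sigma).
\]
First stop when $Y_i>2$, or at $n$. Since $y\le2(y-1)^2$ for $y\ge2$,
\[
H^2\le e(\sigma)+E(Y_\sigma;Y_\sigma>2)\le5e(\sigma)\le10E\sum_ih_i .
\]
Next stop when $Y_i<1/2$, or at $n$. Then $P(Y_\sigma<1/2)\le8H^2$ and $E(\sum_ih_i;Y_\sigma\ge1/2)\le2H^2$.
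\end{proof}

\subsection{The dispersion functional}

By \eqref{eq:V} and the Cauchy--Schwarz inequality, $V$ is homogeneous of degree one and subadditive. It does not increase when coordinates are deleted. In particular,
\begin{equation}\label{eq:RD}
R_k\le\sum_{l\ge k}D_l .
\end{equation}
For a probability vector $\nu$ on $n$ points, let $h(\nu)$ be its squared Hellinger distance from the uniform law. Then $V(\nu)=1-(1-h(\nu))^2$, so
\begin{equation}\label{eq:Vh}
V(\nu)/2\le h(\nu)\le V(\nu),\qquad\sum_s|\nu_s-1/n|\le2\sqrt{V(\nu)} .
\end{equation}
Put $\psi_n(x)=x^2/(x+1/n)$ for $x\ge0$. This function is convex and increasing in $x$, and it increases with $n$. It satisfies $\psi_n(\gamma x)\ge\gamma^2\psi_n(x)$ for $0\le\gamma\le1$, and $\psi_n(x+x')\le2\psi_n(x)+2\psi_n(x')$.

\begin{lemma}\label{lem:psi}
(i) For a probability vector $\nu$ on $n$ points and any index $m$,
\[
h(\nu)\le4\sum_s\psi_n(|\nu_s-\nu_m|).
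\]
(ii) Let $v\in[0,\infty)^n$ with $\sum_sv_s\le1$, and let $m\le t\le n$. Suppose that at least $t/3$ of $v_1,\ldots,v_t$ are $\le v_m$ and at least $t/3$ are $\ge v_m$. Then
\[
\sum_{s\le t}\psi_n(|v_s-v_m|)\le32V(v).
\]
\end{lemma}

\begin{proof}
(i) We have $2(\sqrt{\nu_s}+\sqrt{1/n})^2\ge|\nu_s-1/n|+1/n$, so $h(\nu)\le\sum_s\psi_n(|\nu_s-1/n|)$. Now use $|\nu_s-1/n|\le|\nu_s-\nu_m|+n^{-1}\sum_i|\nu_i-\nu_m|$ and Jensen's inequality.

(ii) Let $z$ be the mean of the $\sqrt{v_s}$, so that $z^2\le1/n$, and put $y_s=|v_s-z^2|$. Since $(\sqrt{v_s}+z)^2\le4(y_s+1/n)$, we have $\psi_n(y_s)\le4(\sqrt{v_s}-z)^2$. At least $t/3$ indices $s\le t$ have $y_s\ge y_m$. The sum to be bounded is therefore at most
\[
2\sum_{s\le t}\psi_n(y_s)+2t\psi_n(y_m)\le8\sum_{s\le t}\psi_n(y_s)\le32V(v).\qedhere
\]
\end{proof}

\subsection{Consequences of the likelihood ratio order}

Order the indices by the values $\theta_t$, breaking ties in a fixed way, and write $i\preceq j$ for this order. Write $[t]=\{1,\ldots,t\}$ and $F_s(B)=P(X_s\in B)$, and abbreviate $F_s((w,x))$ to $F_s(w,x)$. Let $i\preceq j$. Integration of \eqref{eq:mlr} shows that $F_j\le F_i$, that $\Fb_j/\Fb_i$ is nondecreasing, and that
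\begin{align}
F_i(w,x)F_j(x)&\le F_j(w,x)F_i(x) &&(w<x),\label{eq:M1}\\
f_j(x)F_i(B)&\le f_i(x)F_j(B) &&(B\subset(x,\infty)).\label{eq:M2}
\end{align}
For $x>w$ with $f_j(x)>0$, define
\[
\kappa_w(x)=\int_w^x\Big\{f_i(x')-\frac{f_i(x)}{f_j(x)}f_j(x')\Big\}dx',\qquad\kappa=\kappa_{-\infty}.
\]
The integrand is nonnegative and $f_i/f_j$ is nonincreasing. Hence $0\le\kappa_w\le\kappa$, and $\kappa$ is nondecreasing on $\{f_j>0\}$. By \eqref{eq:M1},
\begin{equation}\label{eq:kw}
\kappa_w(x)F_i(x)\le\kappa(x)F_i(w,x).
\end{equation}
Also $f_j(x)F_i(w,x)-f_i(x)F_j(w,x)=\kappa_w(x)f_j(x)$, where both sides are zero if $f_j(x)=0$. In particular, for $i,j\le n_k$,
\begin{equation}\label{eq:adiff}
a_{jk}-a_{ik}=\int_{B_k}\frac{\kappa f_j}{F_iF_j}\ge0 .
\end{equation}
For $s\le n_k$ we have $F_s\ge1/2$ on $[b_k,\infty)$, so $a_{sk}/2\le F_s(B_k)\le a_{sk}$.

For a set $A$ of indices and an interval $J=(w,y)$, put $\pi_A(J)=\prod_{s\in A}F_s(J)$. Let $u_s(B)$ be the probability that all the variables indexed by $A$ lie in $J$, and that the largest is $X_s$ and belongs to $B$. For $i\preceq j$ in $A$,
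\begin{equation}\label{eq:udiff}
u_j(B)-u_i(B)=\int_{B\cap J}\kappa_w(x)f_j(x)\,\pi_{A\setminus\{i,j\}}((w,x))\,dx\ge0 .
\end{equation}
Let $\nu^{(k)}$ be the law of $\tau_{n_k}$. Taking $A=[n_k]$ and $J=\mathbb R$, and keeping only $x>b_k$, gives
\begin{equation}\label{eq:nu}
\nu^{(k)}_j-\nu^{(k)}_i\ge\tfrac12(\Lambda_{jk}-\Lambda_{ik})\ge\tfrac12(a_{jk}-a_{ik}).
\end{equation}

\section{Appendix: Proof of Theorem \ref{th:main}}\label{app:main}

We prove a localized statement, which is also needed for Theorem~\ref{th:kak}.

\begin{proposition}\label{prop:loc}
Under the assumptions of Theorem~\ref{th:main}, let $1\le r\le K$. Let $H_{[r]}^2$ be the squared Hellinger distance between the true law and the null law of $(\tau_t)_{n_r\le t\le T}$. Then
\[
H_{[r]}^2\asymp\min\Big\{1,\sum_{k=r}^KD_k\Big\}.
\]
\end{proposition}

Note that $n_0=1$, $n_1=2$ and $1/2\le n_{k-1}/n_k\le2/3$. In particular, $H_{[1]}=H_U$. Put $\lambda=\log2$, so that $\sum_{s\le n_k}\Lambda_{sk}=\lambda$. We use the conventions $X_{T+1}=\infty$ and $I_{T+1}=1$.

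\subsection{Reduction to the balanced case}

Let $\eta_k=\sum_{s\le n_k}|\Lambda_{sk}-\lambda/n_k|$. By \eqref{eq:Vh}, $\eta_k\le2\sqrt{R_k}$. Summing \eqref{eq:nu} over pairs gives
\[
\eta_k\le4\sum_s|\nu^{(k)}_s-1/n_k|\le12\sqrt{h(\nu^{(k)})} .
\]
Suppose that $\eta_k>0.01$ for some $k\ge r$. Then $R_k\ge c$ and $h(\nu^{(k)})\ge c$. By \eqref{eq:RD}, both sides in Proposition~\ref{prop:loc} are of order one, and there is nothing to prove. We therefore assume that the series is \emph{balanced}:
\begin{equation}\label{eq:bal}
\eta_k\le0.01\qquad(r\le k\le K).
\end{equation}

For $t\ge2$, call \emph{central} the two indices of ranks $\lfloor t/2\rfloor$ and $\lfloor t/2\rfloor+1$ in $([t],\preceq)$. If $m$ is central, at least $t/3$ indices of $[t]$ are $\preceq m$ and at least $t/2$ are $\succeq m$. Let $\Gamma_t(y)$ be the maximum of $\prod_{i\in[t]\setminus\{s,m\}}F_i(y)$ over central $m$ and $s\in[t]\setminus\{m\}$.

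\begin{lemma}\label{lem:bal}
Assume \eqref{eq:bal} and let $r\le k\le K$.
\begin{enumerate}
\item[(i)] If $n_{k-1}<t\le n_k$ and $m$ is central in $[t]$, then $a_{mk}\ge1/(10n_k)$.
\item[(ii)] $\sum_{n_{k-1}<t\le n_k}E\,\Gamma_t(X_{t+1})\le C$.
\item[(iii)] If $k<K$, then $G_{n_{k+1}}(b_k)\ge e^{-7}$ and $P(Z_{n_k}\le b_{k+1}<Z_{n_{k+1}})\ge1/10$.
\item[(iv)] Let $v\in[0,\infty)^{n_k}$ with $\sum_sv_s\le1$, and let $\gamma\in[0,1]$. If $v_j-v_i\ge\gamma(a_{jk}-a_{ik})$ for all $i\preceq j$ in $[n_k]$, then $V(v)\ge c\gamma^2D_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $\bar a=\lambda(1/n_k-1/n_{k+1})$ if $k<K$, and $\bar a=\lambda/n_K$ if $k=K$. Then $\bar a\ge0.23/n_k$ and $\sum_{s\le n_k}|a_{sk}-\bar a|\le0.02$. So fewer than $n_k/6<t/3$ indices have $a_{sk}<0.1/n_k$. The claim follows because $a_{sk}$ is monotone for $\preceq$.

(ii) The term $t=n_k$ is at most $1$. For the other terms, put $q=\max\{\lceil t/2\rceil-2,0\}$, so that $q+1\ge n_k/8$. Then $\Gamma_t$ is at most the sum of $F_m^q$ over the two central indices. If $t+1\preceq m$, then $EF_m^q(X_{t+1})\le1/(q+1)$. If $t+1\succeq m$, apply \eqref{eq:M2} with $B=(b_k,\infty)$. Since $\Fb_m(b_k)\ge1/(20n_k)$ by (i),
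\[
EF_m^q(X_{t+1})\le\Fb_{t+1}(b_k)\Big(1+\frac{20n_k}{q+1}\Big)\le C\Fb_{t+1}(b_k).
\]
Finally, $\sum_{s\le n_k}\Fb_s(b_k)\le\lambda$.

(iii) Write $n=n_k$ and $n'=n_{k+1}$. Some $m\le n$ satisfies
\[
|\Lambda_{mk}-\lambda/n|+|\Lambda_{m,k+1}-\lambda/n'|\le0.02/n .
\]
Then $\rho:=\Fb_m(b_k)/\Fb_m(b_{k+1})\le\Lambda_{mk}/\Lambda_{m,k+1}\le3$. For $s\le n'$ with $s\succeq m$,
\[
\Fb_s(b_k)\le\rho\Fb_s(b_{k+1})\le\rho\{\Fb_m(b_{k+1})+0.01\}\le0.53 ,
\]
and hence $\Lambda_{sk}\le2\Fb_s(b_k)\le6\Lambda_{s,k+1}$. For $s\preceq m$ we have $\Lambda_{sk}\le\Lambda_{mk}\le1/n$. Thus $\sum_{s\le n'}\Lambda_{sk}\le6\lambda+2\le7$. The probability in the second claim equals $G_n(b_{k+1})-1/2$, which is at least $\exp(-2\lambda/3-0.01)-1/2\ge1/10$.

(iv) Let $m$ be central in $[n_k]$. By (i), $|a_{sk}-a_{mk}|+1/n_k\le11\max\{a_{sk},a_{mk}\}$. Lemma~\ref{lem:psi}(ii) then gives
\[
32V(v)\ge\gamma^2\sum_s\psi_{n_k}(|a_{sk}-a_{mk}|)\ge\frac{\gamma^2}{11}\sum_s(\sqrt{a_{sk}}-\sqrt{a_{mk}})^2\ge\frac{\gamma^2D_k}{11}.\qedhere
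\]
\end{proof}

Part (iv), together with \eqref{eq:Vh} and \eqref{eq:nu}, shows that under \eqref{eq:bal}
\begin{equation}\label{eq:Dsmall}
D_k\le CR_k,\qquad D_k\le Ch(\nu^{(k)})\qquad(r\le k\le K).
\end{equation}

\subsection{The position of a conditioned maximum}

The next lemma controls the effect of the unobserved record values, uniformly over the interval in which they confine the earlier observations.

\begin{lemma}\label{lem:key}
Assume \eqref{eq:bal}. Let $k\ge r$ and $n_{k-1}<t\le n_k$. Let $A\subset[t]$ have $N\ge\max\{2,t-1\}$ elements, and let $m$ be its element of rank $\lceil N/2\rceil$, which is central in $[t]$. Let $J=(w,y)$, possibly unbounded, satisfy $\pi_A(J)>0$. Let $\nu$ be the law of the position of the maximum over $A$, given that all these variables lie in $J$. Then
\[
\pi_A(J)\,h(\nu)\le C\sum_{s\in A\setminus\{m\}}e_{sm}(y)\,\pi_{A\setminus\{s,m\}}(J),
\]
where
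\[
e_{sm}(y)=\psi_{n_k}(|a_{sk}-a_{mk}|)+\sum_{l>k:\,b_l<y}\psi_{n_l}(|a_{sl}-a_{ml}|).
\]
\end{lemma}

\begin{proof}
Put $\pi=\pi_A(J)$ and $\varphi(z)=z^2/(z+\pi/N)=\pi\psi_N(z/\pi)$. By Lemma~\ref{lem:psi}(i),
\[
\pi h(\nu)\le4\sum_s\varphi(|u_s(J)-u_m(J)|).
\]
Fix $s\ne m$ and write $\{s,m\}=\{i,j\}$ with $i\preceq j$, so that $i\preceq m\preceq j$. Put $\pi^*=\pi_{A\setminus\{s,m\}}(J)$ and $\Delta_l=a_{jl}-a_{il}$. Then $\pi=F_i(J)F_j(J)\pi^*$. Split the integral \eqref{eq:udiff} for $u_j(J)-u_i(J)$ into a part $z'$ above $b_k$ and a part $z''$ below $b_k$. It suffices to bound $\varphi(z')$ and $\varphi(z'')$ by $Ce_{sm}(y)\pi^*$.

\emph{Levels above $b_k$.} We may assume $y>b_k$. Let $\Delta=\sum_{l\ge k:\,b_l<y}\Delta_l$. By \eqref{eq:kw} and \eqref{eq:adiff}, $z'\le2F_i(J)\pi^*\Delta$. By \eqref{eq:M1}, $F_i(J)\le2F_j(J)$. Therefore
\[
\varphi(z')\le\frac{4F_i(J)\pi^*\Delta^2}{2\Delta+F_j(J)/N}\le8\pi^*\psi_{n_k}(\Delta)\le24\pi^*\sum_{l\ge k:\,b_l<y}\psi_{n_l}(\Delta_l).
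\]
The last step uses the Cauchy--Schwarz inequality and $\sum_{l\ge k}1/n_l\le3/n_k$.

\emph{Levels below $b_k$.} Let $J'=J\cap(-\infty,b_k)$ and
\[
W=\int_{J'}f_j(x)\,\pi_{A\setminus\{i,j\}}((w,x))\,dx .
\]
We may assume $z''>0$, in which case $W>0$ and $F_i(J')>0$. By Lemma~\ref{lem:bal}(i), $a_{jk}\ge a_{mk}\ge1/(10n_k)$. The monotonicity of $\kappa$ and \eqref{eq:adiff} give $\kappa_w\le\kappa\le\Delta_k/a_{jk}$ on $J'\cap\{f_j>0\}$. Hence
\begin{equation}\label{eq:z}
z''\le\Delta_kW/a_{jk}.
\end{equation}
By \eqref{eq:M2} with $B=B_k$, we have $f_j\le2(a_{jk}/a_{mk})f_m$ on $J'$. With $f_m$ in place of $f_j$, the integral $W$ is the probability that all the variables indexed by $A\setminus\{s\}$ lie in $J'$ and that $X_m$ is the largest. At least $\lfloor N/2\rfloor\ge n_k/9$ indices of $A\setminus\{s\}$ are $\succeq m$. By \eqref{eq:udiff}, each of them is the largest with at least this probability, which is therefore at most $9F_m(J')\pi^*/n_k$. It follows that
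\begin{equation}\label{eq:W}
W\le Ca_{jk}F_m(J')\pi^* .
\end{equation}

If $\Delta_k\ge a_{mk}/2$, then $\Delta_k\le21\psi_{n_k}(\Delta_k)$. In this case \eqref{eq:z} and \eqref{eq:W} give $\varphi(z'')\le z''\le C\pi^*\psi_{n_k}(\Delta_k)$.

Otherwise $a_{ik}\ge a_{mk}/2$, and \eqref{eq:M2} gives $F_m(J')\le4F_i(J')$. The product $F_i(J')W$ is the probability that all the variables indexed by $A$ lie in $J'$ and that $X_j$ is the largest apart from $X_i$. On this event the maximum is at $i$ or $j$. Also $u_i(J')\le u_m(J)\le2\pi/N$, because more than half of the indices of $A$ are $\succeq m$. Thus
\[
F_i(J')W\le u_i(J')+u_j(J')=z''+2u_i(J')\le4(z''+\pi/N).
\]
Combining this with \eqref{eq:z}, \eqref{eq:W} and $\Delta_k+1/n_k\le11a_{jk}$, we obtain
\[
\varphi(z'')\le\frac{4\Delta_k^2W}{a_{jk}^2F_i(J')}\le C\pi^*\frac{\Delta_k^2}{a_{jk}}\le C\pi^*\psi_{n_k}(\Delta_k).\qedhere
\]
\end{proof}

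For $n_{k-1}<t\le n_k$, define
\[
\Psi_t(y)=D_k\Gamma_t(y)+\sum_{l>k}D_l\one_{\{y>b_l\}}.
\]
Lemma~\ref{lem:psi}(ii), applied to each vector $(a_{sl})_{s\le n_l}$, shows that for central $m$
\begin{equation}\label{eq:sum1}
\sum_{s\in[t]\setminus\{m\}}e_{sm}(y)\prod_{i\in[t]\setminus\{s,m\}}F_i(y)\le32\Psi_t(y).
\end{equation}
Lemma~\ref{lem:bal}(ii) and the bound $\sum_{t\le n_{l-1}}\Fb_{t+1}(b_l)\le\lambda$ give
\begin{equation}\label{eq:sum2}
\sum_{t=n_r}^TE\,\Psi_t(X_{t+1})\le C\sum_{k=r}^KD_k .
\end{equation}

\subsection{Proof of Proposition \ref{prop:loc}}

Reveal $\tau_T$ first. Then, for $t=T-1,\ldots,n_r$, reveal $\tau_t$ whenever $I_{t+1}=1$; otherwise $\tau_t=\tau_{t+1}$ is already known. Under $\mathcal H_0$, each revealed position is uniform on $[t]$ given the previous ones.

On the event $\{I_{t+1}=1\}=\{Z_t<X_{t+1}\}$, all record times and values after time $t$ are functions of $X_{t+1},\ldots,X_T$. Given these variables and this event, $\tau_t$ has law $\nu^{t,X_{t+1}}$, where $\nu^{t,y}$ denotes the law of $\tau_t$ given $Z_t<y$.

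\emph{Upper bound.} Enlarge the process by revealing $Z_t$ just after $\tau_t$. Let $P$ be its true law. Let $Q$ draw each position uniformly and each value from the same kernel as $P$, chosen arbitrarily where it is undefined. Under $Q$ the positions have the null law. Forgetting the values does not increase the Hellinger distance, so Lemma~\ref{lem:chain} gives
\[
H_{[r]}^2\le10\sum_{t=n_r}^TE\big\{G_t(X_{t+1})\,h(\nu^{t,X_{t+1}})\big\}.
\]
Apply Lemma~\ref{lem:key} with $A=[t]$ and $J=(-\infty,y)$, followed by \eqref{eq:sum1} and \eqref{eq:sum2}. This yields $H_{[r]}^2\le C\sum_{k\ge r}D_k$.

\emph{Lower bound.} Now reveal only the positions. The first step has distance $h(\nu^{(K)})\ge cD_K$, by \eqref{eq:Dsmall}. Let $r\le k<K$ and $n_k\le t<n_{k+1}$, and put
\[
\omega_t=P(X_{t+1}>b_{k+1}\mid I_{t+1},\ldots,I_T).
\]
On $\{I_{t+1}=1\}$, the law $\nu$ of $\tau_t$ given the previous steps is a mixture of the laws $\nu^{t,y}$, in which the values $y>b_{k+1}$ have weight $\omega_t$. Let $i\preceq j$ be in $[n_k]$. By \eqref{eq:udiff}, $\nu^{t,y}_j-\nu^{t,y}_i\ge0$ for every $y$. For $y>b_{k+1}$, \eqref{eq:adiff} and Lemma~\ref{lem:bal}(iii) give
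\[
\nu^{t,y}_j-\nu^{t,y}_i\ge\int_{B_k}\frac{\kappa f_j}{F_iF_j}\,G_t\ge e^{-7}(a_{jk}-a_{ik}).
\]
Apply Lemma~\ref{lem:bal}(iv) to the first $n_k$ coordinates of $\nu$, with $\gamma=e^{-7}\omega_t$. By \eqref{eq:Vh}, this step has distance $h(\nu)\ge c\,\omega_t^2D_k$.

By Lemma~\ref{lem:bal}(iii), with probability at least $1/10$ some $t\in[n_k,n_{k+1})$ has $I_{t+1}=1$ and $X_{t+1}>b_{k+1}$. For $\varepsilon>0$, the probability that this happens for some $t$ with $\omega_t<\varepsilon$ is at most
\[
\sum_tE\big(I_{t+1}\omega_t\one_{\{\omega_t<\varepsilon\}}\big)\le\varepsilon\sum_tE\,G_t(X_{t+1})\le C\varepsilon ,
\]
by Lemma~\ref{lem:bal}(ii) and $G_t\le\Gamma_t$. Choose a universal $\varepsilon$ with $C\varepsilon\le1/20$. There is then an event $\mathcal E_k$ of probability at least $1/20$ on which the steps in $[n_k,n_{k+1})$ contribute at least $cD_k$. Let $\mathcal E_K$ be the sure event. Since $\min\{1,x\}\ge x/\max\{1,x^*\}$ for $0\le x\le x^*$, Lemma~\ref{lem:chain} gives
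\[
10H_{[r]}^2\ge E\min\Big\{1,c\sum_{k\ge r}D_k\one_{\mathcal E_k}\Big\}\ge\frac1{20}\min\Big\{1,c\sum_{k\ge r}D_k\Big\}.
\]
This proves the proposition. \qed

\subsection{Completion of the proof}

The estimate for $H_U^2$ is the case $r=1$. Reflection preserves \eqref{eq:mlr}, with the order reversed, and gives the estimate for $H_L^2$. The left side of \eqref{eq:R} follows from \eqref{eq:RD} and $R_k\le1$. The right side follows from \eqref{eq:Dsmall} in the balanced case, and otherwise from the fact that some $R_k\ge c$.

Clearly $H_{UL}^2\ge\max\{H_U^2,H_L^2\}$. For the upper bound on $H_{UL}^2$ we may assume that both $(X_t)$ and $(-X_t)$ satisfy \eqref{eq:bal} with $r=1$, since otherwise $D+D^L\ge c$. Reveal the position and then the value of the overall minimum, and next those of the overall maximum. For $t=T-1,\ldots,2$, if $t+1$ is an upper (lower) record, reveal the position and then the value of the maximum (minimum) of the first $t$ observations. After the first step, the null law of each position is uniform on $[t]$ with the position of the opposite extreme removed. Define $Q$ as before, using these uniform laws, and apply Lemma~\ref{lem:chain}.

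The first step contributes at most $H_L^2\le CD^L$. Consider a step that reveals $\tau_t$. Let $y=X_{t+1}$, and let the minimum of the first $t$ observations have position $i$ and value $w$. Given all that has been revealed, the variables indexed by $[t]\setminus\{i\}$ are independent and conditioned to lie in $(w,y)$. Let $\nu^{i,w,y}$ be the law of the position of their maximum. For fixed $y$, the expected contribution of the step is
\[
\sum_{i\le t}\int_{-\infty}^yf_i(w)\,\pi_{[t]\setminus\{i\}}((w,y))\,h(\nu^{i,w,y})\,dw .
\]
It vanishes if $t=2$. For $t\ge3$, apply Lemma~\ref{lem:key} with $A=[t]\setminus\{i\}$, and bound the result by summing over both central indices $m$. Decomposing according to the position of the minimum gives
\[
\sum_{i\in[t]\setminus\{s,m\}}\int_{-\infty}^yf_i(w)\,\pi_{[t]\setminus\{i,s,m\}}((w,y))\,dw=\prod_{i\in[t]\setminus\{s,m\}}F_i(y).
\]
By \eqref{eq:sum1}, the contribution is at most $C\Psi_t(y)$. By \eqref{eq:sum2}, all these steps together contribute at most $CD$. The remaining steps, which reveal minima, contribute at most $CD^L$ by symmetry. \qed

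\section{Appendix: Proofs of the other results of Section \ref{sec:theory}}

\begin{proof}[Proof of Theorem \ref{th:kak}]
Since records never cease, $P(\tau_t\le n)\to0$ as $t\to\infty$ for each $n$. As $P(\tau_{2^k}=s)\ge\Fb_s(b_k)/2$ for $s\le2^k$, it follows that $\Lambda_{sk}\to0$ for each $s$. Hence $R_K\le\sum_{l\ge K}D_l$ by subadditivity. For the series truncated at $T=2^K$, the terms of the sum in Proposition~\ref{prop:loc} are $D_r,\ldots,D_{K-1}$ and $R_K$. Therefore
\begin{equation}\label{eq:window}
c\min\Big\{1,\sum_{k=r}^{K-1}D_k\Big\}\le H_{[r]}^2\le C\sum_{k\ge r}D_k .
\end{equation}

Suppose $\sum_kD_k<\infty$. Letting $K\to\infty$ shows that the two laws of $(I_t)_{t>2^r}$ are at a total variation distance $\varepsilon_r$ that tends to zero as $r\to\infty$. Let $P_0^U(A)=0$, and let $A_r$ be the set of sequences that agree after time $2^r$ with some element of $A$. The null indicators are independent and nondegenerate, so $P_0^U(A_r)=0$. Thus $P^U(A)\le P^U(A_r)\le\varepsilon_r$ for every $r$, and $P^U(A)=0$.

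Suppose $\sum_kD_k=\infty$. By \eqref{eq:window}, for every $r$ there are $K$ and an event determined by $(\tau_t)_{2^r\le t\le2^K}$ whose true probability exceeds its null probability by at least $c$. Choose such events $A_j$ recursively, with $r_j>K_{j-1}$ so large that $\tau_{2^{r_j}}\le2^{K_{j-1}}$ has probability at most $2^{-j}$ under both laws. Outside this exceptional event, $\one_{A_j}$ equals a function of the observations with indices in $(2^{K_{j-1}},2^{K_j}]$. These functions are independent. By the Borel--Cantelli lemma and the strong law of large numbers,
\[
n^{-1}\sum_{j\le n}\{\one_{A_j}-P_0^U(A_j)\}
\]
tends to zero under $P_0^U$ and has lower limit at least $c$ under $P^U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:count}]
With probability $1/T$ we have $X_1>1$, and there is no further upper record. Otherwise the series is IID. So $H_U^2\le1/T$. Also $P(\tau_T=1)\ge3/(2T)$, which gives $H_U^2\ge c/T$.

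Given that exactly $j$ series have $X_1>1$, the $S_t$ are independent and binomial with parameters $M-j$ and $1/t$. This law arises from $M$ Bernoulli$(1/t)$ variables by setting a uniformly chosen $j$-subset to zero. The second moment of the corresponding likelihood ratio is $E(1-1/t)^{-|A\cap A'|}$, where $A,A'$ are independent uniform $j$-subsets. By the comparison of sampling with and without replacement (Hoeffding, 1963), this is at most $\exp[j^2/\{M(t-1)\}]$. By Jensen's inequality, the Kullback--Leibler divergence of $S_t$ from its null law is at most $j^2/\{M(t-1)\}$.

Sum over $t$, and average over $j$ using convexity and $Ej^2\le M/T+M^2/T^2$. The divergence of $(S_2,\ldots,S_T)$ is then at most $(T+M)(1+\log T)/T^2$. Pinsker's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:test}]
For a binomial RV $N$ with mean $Mp$, the Chernoff bound gives
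\begin{equation}\label{eq:oka}
P\big(|\sqrt N-\sqrt{Mp}|\ge x\big)\le2e^{-x^2}
\end{equation}
(Okamoto, 1959). Indeed, the Kullback--Leibler divergence between Bernoulli laws with parameters $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. There are at most $4K(K+1)\le8K^2$ counts in $\mathcal A_T$, so the size is at most $\alpha$.

Under the alternative, $H_U^2\le CK\max_kh(\nu^{(k)})$. This follows from Theorem~\ref{th:main} and \eqref{eq:Dsmall} in the balanced case, and otherwise from the fact that some $h(\nu^{(k)})\ge c$.

Fix $k$, and write $n=n_k$ and $\nu=\nu^{(k)}$. By \eqref{eq:udiff}, $\nu_s$ is monotone in $s$. Suppose it is nondecreasing; the other case is symmetric. Let $2^l\le s<2^{l+1}$ with $\nu_s\le1/n$, and let $E=\{1,\ldots,2^l\}$. The average of $\nu$ over $E$ is at most $\nu_s$, so
\[
(\sqrt{1/n}-\sqrt{\nu_s})^2\le2^{-l}\big(\sqrt{|E|/n}-\sqrt{\nu(E)}\big)^2 .
\]
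The indices with $\nu_s>1/n$ are treated in the same way, counting from the end. Summing over $s$ gives
\[
h(\nu)\le(K+1)\max_E\big(\sqrt{|E|/n}-\sqrt{\nu(E)}\big)^2 .
\]
The same holds for lower records, and $H_{UL}^2\le C(H_U^2+H_L^2)$ by Theorem~\ref{th:main}. Hence one of the counts has a success probability $p$ and a null value $p_0$ with $(\sqrt p-\sqrt{p_0})^2\ge cH_{UL}^2/K^2$. By \eqref{eq:oka}, the power is at least $1-\beta$ once
\[
\sqrt M\,|\sqrt p-\sqrt{p_0}|\ge\sqrt{\log(16K^2/\alpha)}+\sqrt{\log(2/\beta)},
\]
which is implied by the stated condition.
\end{proof}

\section{Appendix: Proofs of the results of Section \ref{sec:models}}

Write $\Lambda(x)=-\log F(x)$, so that $\Lambda_{sk}=\Lambda(b_k-\mu_s)$.

\begin{proof}[Proof of Proposition \ref{prop:gauss}]
Let $n=n_k$, and let $\varrho$ be the range of $\mu_1,\ldots,\mu_n$. In both scenarios $\varrho\le2$. Define $z$ by $\Lambda(z)=\lambda/n$, so that $z\asymp\sqrt{\log n}$. The $\Lambda_{sk}$ have average $\lambda/n$, and therefore $|b_k-\mu_s-z|\le\varrho$ for all $s\le n$. For normal noise, $-\Lambda'(x)/\Lambda(x)\asymp1+\max\{x,0\}$ on $[-2,\infty)$. Applying the mean value theorem to $\sqrt\Lambda$ in \eqref{eq:V} gives
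\[
R_k=\exp\{O(1+\varrho\sqrt{\log n})\}\,\frac{\log n}{n}\sum_{s\le n}(\mu_s-\bar\mu_n)^2,
\]
where $\bar\mu_n$ is the average of $\mu_1,\ldots,\mu_n$ and the implied constant is universal. Thus $R_k=0$ for $n\le t_0$. For $t_0<n\le T$, note that $(n-t_0)/n\le d/T$.

In (A), $R_k\asymp\theta^2(n-t_0)^3(\log n)/n$. So $R_K\asymp\theta^2d^3(\log T)/T$, and
\[
\sum_kR_k\le C\theta^2(d/T)^3\log T\sum_kn_k^2\le CR_K .
\]

In (C), the sum of squares is $\theta^2t_0(n-t_0)/n$. The assumption on $\theta$ implies
\[
\exp(C|\theta|\sqrt{\log n})\log n\le C'(n/t_0)^{1/2}\log(1+t_0).
\]
Hence $R_k\le C\theta^2\log(1+t_0)(t_0/n)^{1/2}d/T$, and $\sum_kR_k\le C\theta^2\log(1+t_0)\,d/T$. A single term has this order: take $k=K$ if $T\le4t_0$, and take $k$ with $2t_0\le n_k\le4t_0$ otherwise.

The claims for $H_U^2$ follow from \eqref{eq:R}. Those for $H_L^2$ follow by replacing $\theta$ with $-\theta$, and those for $H_{UL}^2$ from Theorem~\ref{th:main}.
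\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
The hazard rate $f/\Fb$ is nondecreasing, and its integral over $(x_k,x_{k+1})$ is $\lambda$. So $\delta_k$ is nonincreasing, and the hazard rate is at most $\lambda/\delta_k$ to the left of $x_k$ and at least $\lambda/\delta_k$ to the right of $x_{k+1}$. Put $n=2^k$.

\emph{First claim of (a).} Let $Y_k=\one_{\{\tau_n>n/2\}}$ and $\beta_k=EY_k-1/2\ge0$. For $l>k$, the variable $Y_l$ equals a function of the observations after time $2^k$ unless $\tau_{2^l}\le2^k$. This event has probability at most $2^{k-l}$. Hence $|\mathrm{Cov}(Y_k,Y_l)|\le2^{1+k-l}$ under both laws. The means of $\sum_{k\le K}\beta_kY_k$ under the two laws differ by $\sum_{k\le K}\beta_k^2$, and its variances are at most $C\sum_{k\le K}\beta_k^2$. By Chebyshev's inequality, the trend is detectable if $\sum_k\beta_k^2=\infty$.

Suppose instead that $\sum_k\beta_k^2<\infty$. By \eqref{eq:nu},
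\[
\sum_{s\le n/2}(\Lambda_{s+n/2,k}-\Lambda_{sk})\le4\beta_k .
\]
Since $\Lambda_{sk}$ is nondecreasing in $s$ and sums to $\lambda$, this gives
\[
\Lambda_{n/2,k}-\Lambda_{n/4,k}\le16\beta_k/n,\qquad(\lambda-4\beta_k)/n\le\Lambda_{n/2,k}\le2/n .
\]
Thus $y=b_k-\mu_{n/2}\ge x_{k-1}$ and, for large $k$,
\[
\frac{\lambda g_{k-2}}{\delta_{k-2}}\le\log\frac{\Fb(y)}{\Fb(y+g_{k-2})}\le\log\frac{\Lambda_{n/2,k}}{\Lambda_{n/4,k}}\le C\beta_k .
\]
So $\sum_k(g_k/\delta_k)^2<\infty$, which proves the claim.

\emph{Second claim of (a).} Let $\zeta_k=g_k/\delta_{2k+2}$ be square summable, and put $y=b_k-\mu_n$. Then $F(y)\ge1/2$ and $\Lambda(y)\ge\lambda/n$. The latter gives $\Fb(y)\ge1/(2n)$, that is, $y\le x_{k+1}$. For $0\le g\le\delta_{k+2}$ we have $y+g\le x_{k+2}$, so $\Lambda(y)-\Lambda(y+g)\le2\Fb(y)\lambda g/\delta_{k+2}$. Consequently, for all $g\ge0$,
\[
1-\Lambda(y+g)/\Lambda(y)\le\min\{1,2g/\delta_{k+2}\}.
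\]
Taking $g=g_{k-1}$ shows that $\Lambda_{n/2,k}\ge\Lambda(y)/2$ for large $k$, and hence $\Lambda(y)\le4/n$. By \eqref{eq:V},
\[
R_k\le\frac Cn\sum_{s\le n}\min\Big\{1,\frac{(\mu_n-\mu_s)^2}{\delta_{k+2}^2}\Big\}.
\]
If $2^l\le s<2^{l+1}$ and $k/2\le l<k$, then $\mu_n-\mu_s\le\delta_{k+2}(\zeta_l+\cdots+\zeta_{k-1})$. Therefore
\[
R_k\le C2^{-k/2}+C\sum_{1\le l<k}2^{l-k}(k-l)\sum_{i=l}^{k-1}\zeta_i^2 ,
\]
which is summable in $k$. In particular $\eta_k\to0$, so \eqref{eq:Dsmall} holds for large $k$ and $\sum_kD_k<\infty$. Theorem~\ref{th:kak} shows that the trend is not detectable.

\emph{Part (b).} For $k\ge2$, the integral of $\Fb/f$ over $(x_k,x_{k+1})$ lies between $\delta_k\delta_{k+1}/\lambda$ and $\delta_{k-1}\delta_k/\lambda$. So the integral in (b) is finite exactly when $\sum_k\delta_k^2<\infty$. In that case, $\sum_kg_k=\infty$ implies $\sum_k(g_k/\delta_k)^2=\infty$ by the Cauchy--Schwarz inequality, and (a) applies.

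Otherwise $\sum_k\delta_{2k+2}^2=\infty$, by monotonicity. Take $\zeta_k=\delta_{2k+2}/\sum_{i\le k}\delta_{2i+2}^2$. By the Abel--Dini theorem, $\sum_k\zeta_k^2<\infty$ and $\sum_k\zeta_k\delta_{2k+2}=\infty$. A nondecreasing trend with $g_k=\zeta_k\delta_{2k+2}$ is then unbounded and, by (a), not detectable.

\emph{Part (c).} For normal noise $\delta_k\asymp k^{-1/2}$, so the two conditions in (a) are complementary. If $\mu_t=(\log\log t)^\beta$, then $kg_k^2\sim\beta^2(\log k)^{2\beta-2}/k$. This series diverges exactly when $\beta\ge1/2$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Arnold BC, Balakrishnan N, Nagaraja HN (1998) Records. Wiley, New York
\item Ballerini R, Resnick S (1985) Records from improving populations. J Appl Probab 22:487--502
\item Benestad RE (2004) Record-values, nonstationarity tests and extreme value distributions. Glob Planet Change 44:11--26
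\item Berk RH, Jones DH (1979) Goodness-of-fit test statistics that dominate the Kolmogorov statistics. Z Wahrsch Verw Gebiete 47:47--59
\item Castillo-Mateo J (2022) Distribution-free changepoint detection tests based on the breaking of records. Environ Ecol Stat 29:655--676. arXiv:2105.08186
\item Cebri\'an AC, Castillo-Mateo J, As\'in J (2022) Record tests to detect non-stationarity in the tails with an application to climate change. Stoch Environ Res Risk Assess 36:313--330
\item Coumou D, Robinson A, Rahmstorf S (2013) Global increase in record-breaking monthly-mean temperatures. Clim Change 118:771--782
\item Diersen J, Trenkler G (1996) Records tests for trend in location. Statistics 28:1--12
\item Feuerverger A, Hall P (1996) On distribution-free inference for record-value data with trend. Ann Stat 24:2655--2678
\item Foster FG, Stuart A (1954) Distribution-free tests in time-series based on the breaking of records. J R Stat Soc B 16:1--22
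\item He P, Borovkov K (2019) Limit theorems for record indicators in threshold $F^\alpha$-schemes. arXiv:1903.03753
\item Hoayek AS, Ducharme GR, Khraibani Z (2017) Distribution-free inference in record series. Extremes 20:585--603
\item Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13--30
\item Hofmann G, Nagaraja HN (2003) Fisher information in record data. Metrika 57:177--193
\item Jayram TS (2009) Hellinger strikes back: a note on the multi-party information complexity of AND. In: APPROX--RANDOM 2009, Springer, pp 562--573
\item Kabanov YuM, Liptser RSh, Shiryaev AN (1986) On the variation distance for probability measures defined on a filtered space. Probab Theory Relat Fields 71:19--35
\item Kakutani S (1948) On equivalence of infinite product measures. Ann Math 49:214--224
\item Krug J (2007) Records in a changing world. J Stat Mech P07001
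\item Nevzorov VB (2001) Records: mathematical theory. American Mathematical Society, Providence
\item Okamoto M (1959) Some inequalities relating to the partial sum of binomial probabilities. Ann Inst Stat Math 10:29--35
\item R\'enyi A (1962) Th\'eorie des \'el\'ements saillants d'une suite d'observations. Ann Fac Sci Univ Clermont-Ferrand 8:7--13
\item Stuart A (1957) The efficiency of the records test for trend in normal regression. J R Stat Soc B 19:149--153
\item Wergen G, Franke J, Krug J (2011) Correlations between record events in sequences of random variables with a linear trend. J Stat Phys 144:1206--1222
\item Yang MCK (1975) On the distribution of the inter-record times in an increasing population. J Appl Probab 12:148--154
\end{list}

\end{document}
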